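# When Does Forgetting Learning Forget? The Critical Forgetting Constant of Bidirectional Associative Memory

Claude

*Autonomous unpublished manuscript*

**Under forgetting learning, a bidirectional associative memory (BAM) multiplies its weights by a constant $\alpha<1$ before each new pair is added, and old pairs cease to be fixed points. We ask when they are really gone, in the sense that no decoder, however costly, can recover them. For independent random bipolar pairs and layers of $n$ and $p$ neurons, the answer changes at $\alpha_c=2^{-(n+p-1)/np}$. For every $n$, $p$, and rational $\alpha$, the exact stationary weight matrix determines its entire past, up to the sign of each pair, if and only if $\alpha\le\alpha_c$. In large networks with $p$ proportional to $n$, the transition persists at finite precision and is all or nothing: most pairs above the noise level are recalled almost perfectly on one side, and at almost chance level on the other. Consequently, with $b$-bit weights and $b\gg\log n$, forgetting learning can retain asymptotically $npb/(n+p)$ pairs, the most that $npb$ bits can hold. At finite precision a small fraction of errors is allowed and the decoder is told the age of the pair. No efficient decoder is claimed.**

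## 1 Introduction

An associative memory keeps a library of items in a matrix of connection weights and returns an item when shown a part of it. The BAM of Kosko (1988) has two layers, with $n$ and $p$ neurons. Its items are library pairs $(X,Y)\in\{\pm1\}^n\times\{\pm1\}^p$, and it recalls them by iterating $Y\leftarrow\operatorname{sgn}(WX)$ and $X\leftarrow\operatorname{sgn}(W^TY)$. If $W$ is simply the sum of the outer products $YX^T$, this iteration fails once too many pairs have arrived.

Leung and Chan (1997) asked for a remedy that is local, incremental, and bounded. They studied forgetting learning, in which a new pair $(X,Y)$ produces the update

$$W_t=\alpha W_{t-1}+YX^T,\qquad W_0=0,\qquad \alpha=e^{-1/\tau}. \tag{1.1}$$

With a decay time $\tau$ of about $\min(n,p)/(e\log\min(n,p))$, each of roughly the latest $\tau/2$ pairs is a fixed point with high probability. They also examined by simulation how many digits the weights need. Related rules for the Hopfield network were studied by Nadal et al. (1986), Mézard et al. (1986), Parisi (1986), and recently Lepre (2026). Palm (1992) bounded the information that associative recall extracts under local rules.

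In these works, an item counts as forgotten when the network no longer recalls it. This leaves open whether the learning rule has erased the item or the retrieval process merely fails to find it. We therefore allow any decoder and return to the three questions of Leung and Chan. Which pairs are kept? Which forgetting constant is best? What does the precision of the weights buy?

All components of all pairs are independent and equiprobable. Let $(X_k,Y_k)$ be the pair of age $k\ge0$, and put $Z_k=Y_kX_k^T$. In the stationary state,

$$W=\sum_{k\ge0}\alpha^kZ_k. \tag{1.2}$$

Logarithms are natural, and $H$ and $I$ denote entropy and mutual information. Define

$$\tau_c=\frac{np}{(n+p-1)\log2},\qquad \alpha_c=e^{-1/\tau_c}=2^{-(n+p-1)/np}. \tag{1.3}$$

**Theorem 1.** *For all $n,p\ge1$ and every rational $\alpha\in(0,1)$,*

$$H(Z_0\mid W)=\max\Big\{0,\ (n+p-1)\log2-np\log\frac1\alpha\Big\}.$$

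*Thus $W$ almost surely determines the whole sequence $Z_0,Z_1,\dots$ if and only if $\alpha\le\alpha_c$. Moreover, $I(Z_k;W)\le np/\tau$ for every $k$ and every real $\alpha\in(0,1)$.*

For $n=p=512$, Leung and Chan recommend $\alpha=0.9663$, which keeps about 14 pairs as fixed points. Here $\alpha_c\approx0.9973$, so in exact arithmetic their memory erases nothing.

Our main result is that this transition does not depend on infinite precision or on the arithmetic nature of $\alpha$. Let $G$ be an independent $p\times n$ standard Gaussian matrix. The weights *at precision $c$* are

$$O_c=W+\sigma_cG,\qquad \sigma_c=\sqrt n\,e^{-c}. \tag{1.4}$$

When $\tau$ is of order $n$, the weights are of order $\sqrt n$, so about $c/\log2$ bits of each weight are significant. In the following definitions, decoders know $\alpha$, $c$, and $k$.

- Pair $k$ is *$\varepsilon$-retained* in an observation $O$ if $H(X_k,Y_k\mid O)\le\varepsilon n$, and if from $O$ and either half of the pair, some decoder recalls the other half with an expected fraction of errors at most $\varepsilon$.
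- Pair $k$ is *$\varepsilon$-lost* in $O$ if $I(X_k,Y_k;O)\le\varepsilon n$, and if every such decoder makes an expected fraction of errors at least $\frac12-\varepsilon$.

**Theorem 2.** *Let $p=rn$, where $r>0$ is fixed, and let $0<\varepsilon<\frac12$. There are $n_1$ and $c_1$, depending only on $\varepsilon$ and $r$, such that the following hold for all $n\ge n_1$ and $c\ge c_1$.*

1. *If $\tau\le(1-\varepsilon)\tau_c$, every pair of age $k\le(1-\varepsilon)\tau c$ is $\varepsilon$-retained in $O_c$.*
2. *For any $\tau$, every pair of age $k\ge(1+\varepsilon)\tau c$ is $\varepsilon$-lost in $O_c$.*
3. *If $\tau\ge(1+\varepsilon)\tau_c$, every pair of age $k\ge\varepsilon\tau c$ is $\varepsilon$-lost in $O_c$.*

The precision may be a constant, or it may grow with $n$ at any rate. As $\tau$ increases, the memory span grows like $\tau c$ and then collapses at $\tau_c$. The best forgetting constant therefore lies just below $\alpha_c$. With that choice and sufficiently long words, equation 1.1 stores almost one bit of the library per bit of hardware (see corollary 1).

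Two other lines of work are close to ours. First, recovering the pairs from $O_c$ is a matrix factorization problem whose rank is proportional to the dimension. Goldt et al. (2023) studied the Bayesian reconstruction of memories with low-rank methods. For equal amplitudes and proportional rank, Camilli and Mézard (2023) analyzed the removal of one pattern at a time by the replica method. Barbier et al. (2024) conjectured the location of a transition beyond which factorization is possible, and proved that discrete factors behave differently from Gaussian ones at high signal strength. We know of no earlier rigorous threshold for geometrically decaying amplitudes. Such amplitudes are familiar from superposition coding (Joseph and Barron 2014), but there the dictionary is known to the decoder. Here both factors are unknown.

Second, the law of $W$ is a self-similar measure in $\mathbb R^{np}$. We follow the strategy of Hochman (2014, 2015), which combines the separation of finite sums with an inverse theorem for entropy. Theorem 1 is close to his results on algebraic systems with irreducible symmetry. Entropy growth between scales was developed further by Varjú (2019) and Kittle and Kogler (2024), and the dimension problem on the line has now been settled (OpenAI 2026; Kittle and Kogler 2026). In that theory the dimension is fixed while the scale tends to zero. Theorem 2 needs the opposite order of limits, and our main tool is an inverse inequality whose constants do not depend on the dimension (lemma 2).

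Section 2 proves this inequality and theorem 1. Section 3 proves theorem 2. Section 4 treats fixed-point arithmetic and the choice of the forgetting constant, and Section 5 concludes.

## 2 Properties of Forgetting Learning

We use the following notation.

- Matrices are regarded as vectors in $\mathbb R^d$, where $d=np$, with Euclidean norm $|\cdot|$. Differential entropy is denoted by $h$.
- A random matrix is *isotropic* if its law is unchanged by permutations and sign changes of its rows and of its columns. Its covariance is then a multiple of the identity, because sign changes cancel the off-diagonal terms and permutations equalize the diagonal ones.
- For a square-integrable $U$ independent of $G$, and a noise level $\sigma>0$, put

$$I_\sigma(U)=I(U;U+\sigma G),\qquad \hat G_U=E[G\mid U+\sigma G],\qquad M_\sigma(U)=\tfrac1d\,E|G-\hat G_U|^2 .$$

Thus $0\le M_\sigma(U)\le1$ and $E|\hat G_U|^2=d(1-M_\sigma(U))$.

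**Lemma 1.** *Let $U$, $V$, and $G$ be independent, and let $\sigma\le\sigma'$.*

(a) $I_\sigma(U)-I_{\sigma'}(U)=d\int_\sigma^{\sigma'}M_s(U)\,ds/s$.

(b) $I_\sigma(U)\le I_\sigma(U+V)$, *and* $I_\sigma(U)\le\frac d2\log\big(1+E|U|^2/(d\sigma^2)\big)$.

(c) $E|\hat G_U-\hat G_{U+V}|^2=d\,\big(M_\sigma(U+V)-M_\sigma(U)\big)$.

(d) $1-M_\sigma(U)\ge(\sigma/\sigma')^2\,(1-M_{\sigma'}(U))$.

**Proof of Lemma 1.** Part (a) is the identity of Guo et al. (2005) between mutual information and mean square error, written in terms of the noise level. Part (b) follows from $I_\sigma(U)=h(U+\sigma G)-h(\sigma G)$ and the maximum entropy property of the Gaussian law.

For (c), note that $\hat G_U=E[G\mid U+\sigma G,V]$, so $\hat G_{U+V}$ is an orthogonal projection of $\hat G_U$. For (d), take $V$ Gaussian with $\sigma G+V=\sigma'G'$, where $G'$ is standard. Then $\hat G_{U+V}=(\sigma/\sigma')E[G'\mid U+\sigma'G']$, and a projection does not increase the norm. ∎

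The next lemma says the following. If the noise on $U$ can be partly estimated, and adding $V$ hardly harms the estimate, then a somewhat weaker noise on $V$ can be estimated almost perfectly.

**Lemma 2.** *Let $U$, $V$, and $G$ be independent, with $U$ isotropic. For $0<\lambda<1$,*

$$\big(1-M_\sigma(U)\big)^2M_{\lambda\sigma}(V)\le2\lambda^2+\frac2{\lambda^2}\big(M_\sigma(U+V)-M_\sigma(U)\big).$$

**Proof of Lemma 2.** Put $D=1-M_\sigma(U)$ and $\Gamma=M_\sigma(U+V)-M_\sigma(U)$, and write $\|\cdot\|=(E|\cdot|^2)^{1/2}$. Since $\hat G_U$ is isotropic,

$$E[\hat G_UG^T]=E[\hat G_U\hat G_U^T]=D\cdot\mathrm{Id}_d .$$

Hence the Hermite expansion of the function $E[\hat G_U\mid G]$ has constant term zero and linear term $DG$. Its remaining terms have total norm at most $\sqrt d$.

Write $G=\lambda G_1+\sqrt{1-\lambda^2}\,G_2$, with $G_1$ and $G_2$ independent and standard. By Mehler's formula, conditioning on $G_1$ turns a Hermite polynomial of degree $j$ in $G$ into $\lambda^j$ times the same polynomial in $G_1$. Therefore,

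$$\big\|E[\hat G_U\mid G_1]-\lambda DG_1\big\|\le\lambda^2\sqrt d .$$

Let $\psi=E[\hat G_{U+V}\mid V,G_1]$. We have $E[\hat G_U\mid V,G_1]=E[\hat G_U\mid G_1]$. By Jensen's inequality and lemma 1(c), this is within $\sqrt{d\Gamma}$ of $\psi$. Hence

$$\|\psi-\lambda DG_1\|\le\sqrt d\,\big(\lambda^2+\sqrt\Gamma\big).$$

Now $\psi$ is obtained by averaging a function of $U+V+\sigma G$ over $U$ and $G_2$. It is therefore a function of $V+\lambda\sigma G_1$ alone. By the definition of $M_{\lambda\sigma}(V)$, the left-hand side is at least $\lambda D\sqrt{dM_{\lambda\sigma}(V)}$. Dividing by $\lambda\sqrt d$ and squaring gives the result. ∎

We will apply lemma 2 to the memory itself and to two modifications of it. A *source* consists of independent, identically distributed variables $\xi_0,\xi_1,\dots$ with finitely many values, a map $\Phi$ such that $\Phi(\xi_0)$ is isotropic, and a number $\chi>0$. Put

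$$U=\sum_{i\ge0}e^{-i\chi}\Phi(\xi_i),\qquad U_K=\sum_{i<K}e^{-i\chi}\Phi(\xi_i),$$

$$\rho=\frac{H(\xi_0)}{d\chi},\qquad \mu(c)=\frac{I(\xi_0;U+\sigma_cG)}{d\chi},\qquad m(c)=M_{\sigma_c}(U).$$

The tail $U-U_K$ is independent of $U_K$ and has the law of $e^{-K\chi}U$. Taking $K=1$ and using lemma 1(a), we get

$$\mu(c)=\frac{I_{\sigma_c}(U)-I_{\sigma_{c-\chi}}(U)}{d\chi}=\frac1\chi\int_{c-\chi}^c m. \tag{2.1}$$

Thus $0\le\mu\le\min(1,\rho)$. Also, $\mu$ is nondecreasing, since additional noise cannot add information.

**Lemma 3.** *For all $\delta\in(0,\frac14)$, $q\ge2$, and $A\ge1$, there is $c_0=c_0(\delta,q,A)$ with the following property. Suppose that a source satisfies $\chi\le A$, $E|U|^2\le Adn$, and*

$$H(\xi_0,\dots,\xi_{K-1}\mid U_K+\sigma_{qL}G)\le\delta dL\quad\text{whenever }L=K\chi\in[A,c_0]. \tag{2.2}$$

*Then $\mu(c)\ge\min(1,\rho)-4\delta$ for all $c\ge c_0$.*

**Proof of Lemma 3.** Define

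$$\kappa=4\delta e^{-2A},\qquad \lambda^2=\frac{\delta\kappa^2}{4q},\qquad s=\log\frac1\lambda,\qquad \theta=\frac{\delta\kappa^2\lambda^2}4,\qquad L_0=\frac{2\max(A,s)}\delta .$$

Suppose that $\gamma=\mu(c_0)<\min(1,\rho)-4\delta$. We claim that every $L=K\chi$ with $L_0\le L\le c_0/q$ satisfies

$$\mu(qL)-\mu(\delta L/2)\ge\theta. \tag{2.3}$$

First, we show that $U_K$ has information left at fine scales. Apply equation 2.1 repeatedly until the precision is at most zero, and then use lemma 1(b). For $0\le c\le c_0$, this gives

$$I_{\sigma_c}(U_K)\le I_{\sigma_c}(U)\le d\gamma(c+\chi)+dA.$$

At $c=(1+\delta)L$ the bound is at most $d(\gamma+2\delta)L$. At $c=qL$, equation 2.2 gives $I_{\sigma_c}(U_K)\ge d(\rho-\delta)L$. By lemma 1(a),

$$\int_{(1+\delta)L}^{qL}M_{\sigma_c}(U_K)\,dc\ge(\rho-\gamma-3\delta)L\ge\delta L. \tag{2.4}$$

Next, lemma 1(d) and equation 2.1 give $1-m(c)\ge e^{-2\chi}(1-\mu(c))\ge\kappa$ for all $c\le c_0$. Apply lemma 2 at noise level $\sigma_{c-s}$, with the tail $U-U_K$ as the isotropic variable and with $V=U_K$. For $c\le qL$, we obtain

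$$\kappa^2M_{\sigma_c}(U_K)\le2\lambda^2+2\lambda^{-2}\big(m(c-s)-m(c-s-L)\big). \tag{2.5}$$

Since $L$ is a multiple of $\chi$, equation 2.1 shows that $L\mu(a-L)\le\int_{a-L}^am\le L\mu(a)$ for every $a$. Over the interval in equation 2.4, the integral of $m(c-s)-m(c-s-L)$ is therefore

$$\int_{qL-s-L}^{qL-s}m-\int_{\delta L-s}^{\delta L-s+L}m\ \le\ L\big(\mu(qL)-\mu(\delta L/2)\big).$$

Integrating equation 2.5 now yields

$$\delta\kappa^2\le2q\lambda^2+2\lambda^{-2}\big(\mu(qL)-\mu(\delta L/2)\big),$$

which is equation 2.3.

Finally, let $L_{i+1}$ be the least multiple of $\chi$ that is at least $2qL_i/\delta$. Since $\chi\le A$, the number $qL_{\lfloor1/\theta\rfloor+1}$ is bounded in terms of $\delta$, $q$, and $A$. Take this bound as $c_0$. The intervals $[\delta L_i/2,qL_i]$ for $1\le i\le\lfloor1/\theta\rfloor+1$ do not overlap, and $\mu$ gains at least $\theta$ on each. This contradicts $0\le\mu\le1$. ∎

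**Proof of Theorem 1.** Take the source $\xi_i=\Phi(\xi_i)=Z_i$ with $\chi=1/\tau$. There are $2^{n+p-1}$ equally likely values of $Z_0$, so $\rho=\tau/\tau_c$. By data processing and the lower semicontinuity of mutual information,

$$I(Z_0;W)=\frac d\tau\lim_{c\to\infty}\mu(c)\le\frac d\tau.$$

(Wang and Tang (2026) use a similar smoothing argument for this direction.) The last assertion of the theorem follows, because $I(Z_k;W)\le I(Z_k;W\mid Z_0,\dots,Z_{k-1})=I(Z_0;W)$.

Now let $\alpha$ be rational, with denominator $\nu$. A nonzero polynomial with coefficients in $\{0,\pm1\}$ has no rational root in $(0,1)$. Hence different sequences $(Z_0,\dots,Z_{K-1})$ give values of $U_K$ at distance at least $\nu^{-K}$ from each other.

With $q=\max(2,2\tau\log\nu)$, we have $\sigma_{qK\chi}\le\sqrt n\,\nu^{-2K}$. The error probability of nearest-point decoding then tends to zero as $K\to\infty$. By Fano's inequality, equation 2.2 holds for any given $\delta$ once $A$ is large. Lemma 3 gives $\lim\mu(c)=\min(1,\rho)$, which is the stated formula.

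When $H(Z_0\mid W)=0$, we can compute $Z_0$ from $W$, form $(W-Z_0)/\alpha$, and repeat. ∎

Some condition on $\alpha$ is needed in theorem 1. If $\alpha+\alpha^2=1$, the sequences $(Z,-Z,-Z)$ and $(-Z,Z,Z)$ leave the same trace.

## 3 Storage at Finite Precision

From now on, $p=rn$, and constants may depend on $r$. Let $\mathcal A_B=\{\pm1,\pm3,\dots,\pm(2B-1)\}$. A *probe* is an additional independent pair $(x,u)$, with $x$ uniform on $\{\pm1\}^n$ and $u$ uniform on $\mathcal A_B^p$. Probes appear only in the analysis.

For an integer $J\ge2$, we define two sources with $\chi=J/\tau$. In each, $\xi_0$ is the list of all vectors that occur in $\Phi(\xi_0)$.

- The *enriched source* has $\Phi(\xi_0)=ux^T+\sum_{k=0}^{J-1}\alpha^kZ_k$. It adds one probe to every $J$ pairs.
- The *thinned source* has $\Phi(\xi_0)=\sum_{k=1}^{J-1}\alpha^kZ_k$. It omits every $J$th pair.

### 3.1 Information in the Two Sources

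**Lemma 4.** *Fix $B$, $J$, and $\delta>0$, and let $\tau/n$ lie in a fixed compact subset of $(0,\infty)$. There is $c_0$ such that, for all large $n$, both sources satisfy $\mu(c)\ge\min(1,\rho)-4\delta$ for all $c\ge c_0$.*

**Proof of Lemma 4.** We may assume $\delta<\frac14$. The conditions $\chi\le A$ and $E|U|^2\le Adn$ hold with a constant $A$. It remains to find a constant $q$ such that, for any fixed $c_0$, equation 2.2 holds for large $n$.

For $L=K\chi\in[1,c_0]$, write $U_K=\sum_{j=1}^Na_ju_jx_j^T$, where $a_j\ge e^{-L}$ and $\tau L/2\le N\le2\tau L$. Put $\sigma=\sigma_{qL}$, and fix a small $\zeta>0$.

Consider first a linear problem. We observe $\sum_ja_jb_jz_j$ in $\mathbb R^\ell$ with Gaussian noise of level $\sigma$, where $\ell\ge\zeta\min(n,p)$. The coefficients $b_j\in\mathcal A_B$ are unknown. The vectors $z_j$ are known and independent of $b$, and their entries are independent, symmetric, nonzero integers.

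Suppose that $b'$ differs from $b$ in at least $\zeta N$ places, and put $\Delta=\sum_ja_j(b_j-b'_j)z_j$. Nearest-point decoding prefers $b'$ to $b$ with probability at most $E\exp(-|\Delta|^2/8\sigma^2)$. The coordinates of $\Delta$ are independent. Each is a sum of at least $\zeta N$ nonzero terms with independent random signs and magnitudes at least $2e^{-L}$. By the Littlewood–Offord inequality of Erdős (1945), such a sum lies in a given interval of length $e^{-L}$ with probability at most $(\zeta N)^{-1/2}$. Summing over these intervals, for each coordinate $\Delta_i$,

$$E\exp(-\Delta_i^2/8\sigma^2)\le\frac{2+6\sigma e^L}{\sqrt{\zeta N}}\le Ce^{-(q-1)L}.$$

The last step uses $\sigma e^L=\sqrt n\,e^{-(q-1)L}\ge1$, which holds for large $n$. The constant $C$ does not depend on $q$ or $c_0$.

The probability of $\zeta N$ or more decoding errors is thus at most

$$(2B)^{2\tau L}\big(Ce^{-(q-1)L}\big)^\ell\le e^{-n},$$

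provided $q$ is a large enough constant. The conditional entropy of $b$ is then at most $N(h_2(\zeta)+\zeta\log2B+o(1))$, where $h_2$ is the binary entropy function.

Now reveal the vectors in three stages.

1. Reveal the first $\lceil\zeta p\rceil$ entries of every $u_j$. This costs at most $\lceil\zeta p\rceil N\log2B$.
2. On those rows, each of the $n$ columns is a linear problem for the corresponding entries of the $x_j$.
3. Given all the $x_j$, each remaining row is a linear problem for the corresponding entries of the $u_j$.

By the chain rule, the entropy in equation 2.2 is at most

$$(n+p)N\big(h_2(\zeta)+2\zeta\log2B+o(1)\big).$$

This is at most $\delta dL$ when $\zeta$ is small, so lemma 3 applies. ∎

### 3.2 Below the Critical Constant

Lemma 4 concerns only the newest block of a source. To reach a single old pair, we use the spare room below $\tau_c$ to insert probes. Define

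$$F_B(k,c)=H\big(x,u\mid\alpha^kux^T+W+\sigma_cG\big).$$

This quantity is nondecreasing in $k$. Indeed, revealing $Z_0$ and dividing by $\alpha$ gives

$$F_B(k+1,c)\ge F_B(k,c-1/\tau)\ge F_B(k,c). \tag{3.1}$$

**Lemma 5.** *Fix $B$, $\varepsilon\in(0,\frac12)$, and $\eta>0$. For all large $n$ and $c$, we have $F_B(k,c)\le\eta n$ whenever $\tau\le(1-\varepsilon)\tau_c$ and $k\le(1-\varepsilon)\tau c$.*

**Proof of Lemma 5.** Suppose first that $\tau\ge\tau_c/4$. The enriched source has

$$\rho=\frac\tau d\Big((n+p)\log2+\frac{n\log2+p\log2B}J\Big),$$

which is at most 1 for a large constant $J$ and large $n$. Since $d\chi=O(n)$, lemma 4 provides $c_0$ such that

$$H(\xi_0\mid U+\sigma_cG)=d\chi(\rho-\mu(c))\le\varepsilon\eta n/4\qquad(c\ge c_0).$$

Let $K=\lfloor(c-c_0)/\chi\rfloor+1\le2c/\chi$. Given $\xi_0,\dots,\xi_{i-1}$, the block $\xi_i$ is the newest block of the same source at precision $c-i\chi$. Hence

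$$H(\xi_0,\dots,\xi_{K-1}\mid U+\sigma_cG)\le K\varepsilon\eta n/4.$$

The left-hand side is at least the conditional entropy of the first $K$ probes. Expand the latter by the chain rule, and condition each term on all the other probes. This gives

$$\sum_{i<K}F_B(iJ,c)\le K\varepsilon\eta n/4.$$

For large $c$, the number of indices $i<K$ with $iJ\ge k$ is at least

$$\frac{\varepsilon c-c_0-\chi}{\chi}\ge\frac{\varepsilon c}{2\chi}\ge\frac{\varepsilon K}4.$$

Equation 3.1 now gives $F_B(k,c)\le\eta n$.

If $\tau<\tau_c/4$, choose an integer $j$ with $\tau_c/4\le j\tau\le\tau_c/2$. The memory with decay time $j\tau$ has the law of $W$ plus an independent matrix. Independent noise cannot lower the conditional entropy of the probe, so the case already proved, at age $jk$, gives the result. ∎

Small conditional entropy does not yet imply correct recall, because a short list may contain very different answers. The next lemma excludes this possibility.

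**Lemma 6.** *For every $B$, there is a decoder that recalls $Y_k$ from $(O_c,X_k)$ with an expected number of errors at most $(F_B(k,c)+p/B)/\log2$.*

**Proof of Lemma 6.** Write $X=X_k$, $Y=Y_k$, and $O_c=\alpha^kYX^T+R$. Then $X$, $Y$, and $R$ are independent. The decoder outputs an independent sample $Y'$ from the law of $Y$ given $(O_c,X)$. Put

$$v=Y-Y',\qquad R'=O_c-\alpha^kY'X^T=R+\alpha^kvX^T.$$

The triple $(O_c,X,Y')$ has the law of $(O_c,X,Y)$, so $h(R')=h(R)$.

Let $u$ be uniform on $\mathcal A_B^p$ and independent of everything else. Put $w=u-v$ and

$$Q=R+\alpha^kuX^T=R'+\alpha^kwX^T.$$

The first expression for $Q$ gives

$$h(Q\mid X)=h(R)+p\log2B-H(u\mid Q,X).$$

Each entry of $w$ has at most $2B+2$ values, so the second expression gives

$$h(Q\mid X)=h(R'\mid w,X)+I(w;Q\mid X)\le h(R)+p\log(2B+2)-H(w\mid Q,X).$$

Furthermore, $H(w\mid Q,X)\ge H(w\mid R,u,X)=H(v\mid R,X)$. Adding an independent copy of $\alpha^kZ_k$ to $Q$ produces the observation that defines $F_B$, so $H(u\mid Q,X)\le F_B(k,c)$. Together, these facts give

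$$H(v\mid R,X)\le F_B(k,c)+p/B. \tag{3.2}$$

Let $S$ be the number of nonzero entries of $v$, which is the number of errors. The vector $v$ determines $Y$ on those entries. Hence $H(Y\mid v,R,X)\le(p-ES)\log2$, while $H(Y\mid R,X)=p\log2$. It follows that

$$ES\cdot\log2\le I(Y;v\mid R,X)\le H(v\mid R,X),$$

and equation 3.2 completes the proof. ∎

**Proof of Theorem 2, Part 1.** A probe with $B=1$ is an ordinary pair. Adding an independent copy of $\alpha^kZ_k$ to $O_c$ shows that $H(X_k,Y_k\mid O_c)\le F_1(k,c)$, which is at most $\varepsilon n$ by lemma 5.

Next, take $B\ge4/\varepsilon$ and $\eta=\varepsilon r/4$. By lemmas 5 and 6, $Y_k$ is recalled from $X_k$ with at most $\varepsilon p$ expected errors. Exchanging the two layers gives recall in the other direction. ∎

### 3.3 Lost Pairs

**Proof of Theorem 2, Parts 2 and 3.** Write $I_k=I(X_k,Y_k;O_c)$. Suppose that a decoder given $(O_c,X_k)$ errs on component $j$ of $Y_k$ with probability $e_j$. The components are independent, so Fano's and Pinsker's inequalities give

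$$I_k\ge\sum_j\big(\log2-h_2(e_j)\big)\ge2\sum_j\big(\tfrac12-e_j\big)^2.$$

The same holds with the layers exchanged. It therefore suffices to prove $I_k\le\eta n$ for an arbitrary fixed $\eta>0$.

For part 2, reveal all the other pairs and use lemma 1(b). This gives

$$I_k\le\frac{d\alpha^{2k}}{2\sigma_c^2}\le\frac p2e^{-2\varepsilon c},$$

which is at most $\eta n$ for large $c$.

For part 3, theorem 1 gives $I_k\le d/\tau$. We may thus assume $\tau\le d/(\eta n)$, so that $\tau/n$ lies in a compact subset of $(0,\infty)$. Take $J\ge1+1/\varepsilon$. The thinned source then has $\rho\ge1$. For any fixed $\delta\in(0,\frac14)$, lemma 4 and equation 2.1 give

$$I_{\sigma_c}(U)\ge d(1-4\delta)(c-c_0).$$

On the other hand, lemma 1(b) gives $I_{\sigma_c}(W)\le d(c+C)$ for a constant $C$.

The information in $O_c$ about all the omitted pairs is $I_{\sigma_c}(W)-I_{\sigma_c}(U)$. Since those pairs are independent,

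$$\sum_{i\ge0}I_{iJ}\le d(4\delta c+c_0+C).$$

The argument for equation 3.1 shows that $I_k$ is nonincreasing in $k$. At least $k/J$ terms of the sum are thus at least $I_k$. For $k\ge\varepsilon\tau c$,

$$I_k\le\frac{Jd}{\varepsilon\tau}\Big(4\delta+\frac{c_0+C}c\Big).$$

Since $d/\tau\le(n+p)\log2$, this is at most $\eta n$ when $\delta$ is small and $c$ is large. ∎

## 4 Word Length of the Weights

### 4.1 The Fixed-Point Machine

Suppose that equation 1.1 is carried out with $f\ge0$ binary places. After each multiplication by $\alpha$, every weight is rounded to a multiple of $2^{-f}$, with an error of at most $2^{-f}$. Call the resulting matrix $\widetilde W_t$.

Since $1/(1-\alpha)\le\tau+1$, each entry of $\widetilde W_t$ differs from that of $W_t$ by at most $2^{-f}(\tau+1)$, and has magnitude at most $2(\tau+1)$. A $b$-bit machine can therefore use $f=b-\lceil\log_2 8(\tau+1)\rceil$ without ever overflowing.

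**Corollary 1.** *Let $p=rn$, $0<\varepsilon<\frac14$, $\tau\le(1-\varepsilon)\tau_c$, and $b/\log n\to\infty$. For large $n$ and every time $t$, each presented pair of age $k\le(1-\varepsilon)\tau b\log2$ is $\varepsilon$-retained in $\widetilde W_t$.*

*In particular, let $\tau=(1-\varepsilon)\tau_c$. Once enough pairs have been presented, the machine retains at least the latest*

$$(1-\varepsilon)^2\,\frac{npb}{n+p} \tag{4.1}$$

*pairs, and its $npb$ bits carry at least $(1-4\varepsilon)npb$ bits of information about them.*

**Proof of Corollary 1.** The decoder adds two independent matrices to $\widetilde W_t$. One is a simulated tail with the law of $\alpha^tW$. The other is Gaussian noise of level $\sigma=n^32^{-f}$. This level equals $\sigma_c$ for $c=b\log2-O(\log n)$.

Conditionally on all pairs, the result and $O_c$ are Gaussian matrices whose means differ by at most $\sqrt d\,2^{-f}(\tau+1)=O(\sigma/n)$. They can therefore be coupled to coincide with probability $1-O(1/n)$. Under this coupling, error fractions increase by $O(1/n)$. Conditioning on whether the two matrices coincide shows that the conditional entropy of a pair increases by $O(1)$. Theorem 2, with $\varepsilon/2$ in place of $\varepsilon$, gives the first assertion and equation 4.1.

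Each retained pair shares at least $(n+p)\log2-\varepsilon n$ nats with $\widetilde W_t$. The pairs are independent, so their joint information is at least the sum of these amounts. This gives the last assertion. ∎

The same coupling gives an error-free statement at every fixed size. Let $\alpha\le\alpha_c$ be rational, and let $K$ be arbitrary. The proof of theorem 1 and the chain rule show that $H(Z_0,\dots,Z_{K-1}\mid O_c)\to0$ as $c\to\infty$. Hence, as $b\to\infty$, the latest $K$ pairs can be recovered exactly up to sign, in order and without a cue, with probability tending to one.

### 4.2 Optimal Forgetting Constant

A memory of $npb$ bits carries at most $npb$ bits of information. No learning rule, local or not, can therefore $\varepsilon$-retain more than $(1+O(\varepsilon))npb/(n+p)$ pairs. By corollary 1, forgetting learning approaches this bound as $\tau$ approaches $\tau_c$ from below.

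The decay time cannot be increased further. For $\tau>\tau_c$, theorem 1 shows that every pair, even the newest, has lost at least a fraction $1-\tau_c/\tau$ of its entropy from the exact stationary matrix.

Table 1 compares the two choices of forgetting constant. Its second and third columns are taken from Table 1 of Leung and Chan (1997). The last column is the asymptotic slope in equation 4.1, and is not a guarantee at these sizes.

**Table 1: Forgetting Constants for $n=p$.**

| $n$ | $\alpha$ chosen for fixed points | Pairs kept as fixed points | $\alpha_c$ | Pairs per bit of word length near $\alpha_c$ |
|---|---|---|---|---|
| 128 | 0.902 | 4.4 | 0.98927 | 64 |
| 512 | 0.9675 | 14.6 | 0.99730 | 256 |
| 2048 | 0.9900 | 48.9 | 0.99932 | 1024 |
| 8192 | 0.9970 | 166.7 | 0.99983 | 4096 |

## 5 Conclusion

For random bipolar pairs and unrestricted decoding, forgetting learning has the critical constant

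$$\alpha_c=2^{-(n+p-1)/np}.$$

Below it, the rule moves old pairs into the less significant digits of the weights, and the precision decides when they disappear. Above it, the pairs overwrite one another. In large networks with $b\gg\log n$, a constant just below $\alpha_c$ makes this local, incremental, and bounded rule asymptotically optimal among all memories with the same number of bits.

Theorem 1 carries over to a Hopfield network with zero diagonal. Its $n(n-1)/2$ weights receive one of $2^{n-1}$ equally likely updates, and signed permutations of the neurons again make the covariance in lemma 2 scalar. The same proof gives $\alpha_c=2^{-2/n}$.

Our decoders are Bayes estimators, and we do not know whether an efficient one reaches $\tau_c$. The constant $c_1$ supplied by the proof is very large. We have also not shown that the small fraction of errors in theorem 2 can be removed with $O(\log n)$ additional bits.
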